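# Spectral Radius and First-Order Transition of the $k$-Body Random-Interaction Model with Complex Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Srednicki found a Borel-plane singularity in the binary correlation series of the $k$-body random-interaction model, for $k=1$ and at leading order in the number $\ell$ of single-particle states. Up to an additive constant, the Borel transform is the mean square partition function of the same model with independent complex Gaussian couplings. We prove that, for every fixed $k\ge2$, typical samples of this non-hermitian model develop a singularity on the same scale. For $m$ fermions with $k\le m\le\ell/2$, the spectral radius is of order $\sqrt m$ with high probability, the largest order that the norm allows. If $m/\ell$ is also bounded away from zero, every subsequential limit of the quenched free energy has a first-order transition, at which a number of zeros proportional to $\ell$ gather on a circle. We prove the same results for the Majorana SYK model with such couplings, at any fixed even interaction order of at least four.

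## 1. Introduction

In 2002, Srednicki [1] examined the argument of Benet, Rupp, and Weidenmüller (BRW) [2] for Poissonian statistics in the $k$-body random-interaction model. The model describes $m$ fermions in $\ell$ levels, with

$$
H=\sum_\alpha V_\alpha B_\alpha,\qquad B_\alpha=a^\dagger_{j_1}\cdots a^\dagger_{j_k}a_{i_k}\cdots a_{i_1}. \tag{1}
$$

Here $\alpha$ stands for the two sets $j_1<\dots<j_k$ and $i_1<\dots<i_k$, and $V$ is a GUE matrix whose entries have variance $v_0^2$, with $v_0^{-2}=\binom mk\binom{\ell-m+k}{k}$. An overbar denotes the ensemble average, and $\operatorname{tr}$ is the normalized trace over the $N=\binom\ell m$ states.

The BRW expression for the two-point function is determined by

$$
F(y)=\sum_{n\ge1}\frac{y^n}{(n!)^2}\,T_n, \tag{2}
$$

where $T_n$ is the part of $\overline{\operatorname{tr}H^n\operatorname{tr}H^n}$ in which every contraction joins the two traces. For $k=1$, Srednicki evaluated $T_n$ for $n\ll\ell$, and inferred numerically that the resulting series has a pole at $y$ of order $\ell$.

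We ask how far this finding extends. It concerns noninteracting particles, it uses approximate coefficients, and it is a statement about an ensemble average. The last point matters even with exact coefficients, because an average can be made large by exponentially rare samples.

To study individual samples, let $H'$ be an independent copy of $H$, and set

$$
W=\frac{H+iH'}{\sqrt2}=v_0\sum_\alpha g_\alpha B_\alpha,\qquad Z(\beta)=\operatorname{tr}e^{-\beta\sqrt\ell\,W}. \tag{3}
$$

The $g_\alpha$ are independent standard complex Gaussians. We will see in section 2 that

$$
1+F(\ell|\beta|^2)=\overline{|Z(\beta)|^2}. \tag{4}
$$

The Majorana counterpart of $W$ is the non-hermitian Sachdev–Ye–Kitaev (SYK) model. García-García and Godet [3], and García-García, Jia, Rosa, and Verbaarschot [4], used exact diagonalization and saddle-point equations to find a first-order transition in its quenched free energy, analogous to the appearance of a Euclidean wormhole. The general explanation in [4] takes an extensive spectral radius and universal eigenvalue correlations as inputs.

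Much has been proved about the hermitian SYK model, including the size of its ground-state energy [5–8], the agreement of quenched and annealed free energies [6], and a zero-free disk for the partition function [9]. There the spectral radius equals the norm, and the Boltzmann weights at real temperature are positive. Neither is true of $W$. We know of no earlier proof, at fixed $k\ge2$, of either the extensive spectral radius or the quenched transition.

In this paper we prove both. We fix $k\ge2$ and let $\ell\to\infty$, with any $m=m(\ell)$ in the range $k\le m\le\ell/2$. "With high probability" means with probability tending to one. Positive constants $c,C$ may depend on the quantities held fixed, but not on $\ell$ or $m$.

**Theorem 1.** *Let $\rho(W)$ be the largest modulus of an eigenvalue of $W$. With high probability,*

$$
c\sqrt m\le\rho(W)\le\|W\|\le C\sqrt m. \tag{5}
$$

For $\beta\ge0$ and $q>0$, define the quenched and annealed quantities

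$$
\Phi(\beta)=\frac1\ell\,\overline{\ln|Z(\beta)|},\qquad \Psi_q(\beta)=\frac1{q\ell}\ln\overline{|Z(\beta)|^q}. \tag{6}
$$

Both depend on $\ell$.

**Theorem 2.** *Suppose also that $m\ge f\ell$ for a fixed $f>0$. There are a constant $\nu>0$ and nonrandom numbers $\beta_\ell\in[c,C]$ such that, for every fixed $0<\varepsilon<1$ and $s>1$:*

*(a) $Z\to1$ in probability, uniformly on the disk $|\beta|\le(1-\varepsilon)\beta_\ell$. Moreover, $\Phi\to0$ uniformly on $[0,\beta_\ell]$.*

*(b) $\Phi(s\beta_\ell)\ge\nu\ln s-o(1)$. With high probability, $\ell^{-1}\ln|Z(s\beta_\ell)|\ge\nu\ln s-\varepsilon$.*

*(c) With high probability, $Z$ has at least $(\nu-\varepsilon)\ell$ zeros, counted with multiplicity, in the annulus $1-\varepsilon\le|\beta|/\beta_\ell\le1+\varepsilon$.*

The functions $\Phi$ are uniformly Lipschitz, so they have subsequential limits. By (a) and (b), the slope of every such limit with respect to $\ln\beta$ jumps from zero to at least $\nu$. This is what we mean by a first-order transition.

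**Theorem 3.** *For fixed $\beta>0$ and $q>0$, we have $\Psi_q(\beta)-\Psi_2(\beta)\to0$. With $M=\beta\,\overline{\|W\|}/\sqrt\ell$,*

$$
0\le\Psi_2(\beta)-\Phi(\beta)\le\frac{M-\Psi_2(\beta)}{k}+o(1). \tag{7}
$$

The first assertion is the replica-diagonal assumption made in eq. (11) of [4], to exponential accuracy. All three theorems also hold for Majorana fermions.

In section 2 we relate $W$ to the binary correlation method. In section 3 we bound $T_n$ at an order $n$ proportional to $\ell$, beyond the range of the calculation in [1]. In section 4 we pass from this average to typical samples, using a lemma proved in the Appendix. Section 5 treats Majorana fermions, and section 6 contains our conclusions.

## 2. The binary correlation method

As shown in [1], the BRW series for the connected correlation of two resolvents can be written

$$
R(z_1^+,z_2^\pm)=\mp\int_0^\infty ds\,ds'\,e^{i(E_1s\pm E_2s')}e^{-(s^2+s'^2)/2}F(\mp ss'), \tag{8}
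$$

where $z_j^\pm=E_j\pm i0$. This formula has a meaning for a single sample. Let ${:}\operatorname{tr}H^n{:}$ be the Wick-ordered trace, that is, the average of $\operatorname{tr}(H+iH')^n$ over $H'$ alone. These traces are orthogonal for different $n$ and have mean square $T_n$. Thus eq. (8) results from the replacement

$$
\operatorname{tr}e^{-isH}\to e^{-s^2/2}Q(s),\qquad Q(s)=\sum_{n\ge0}\frac{(-is)^n}{n!}\,{:}\operatorname{tr}H^n{:}\,. \tag{9}
$$

The contraction of $W$ with itself vanishes, while that of $W$ with $W^\dagger$ equals that of $H$ with $H$. Hence

$$
T_n=\overline{|\operatorname{tr}W^n|^2}. \tag{10}
$$

Multiplying $W$ by a phase does not change its distribution. Traces of different powers are therefore orthogonal, and eq. (4) follows.

For a list $A=(\alpha_1,\dots,\alpha_n)$, let $t(A)=\operatorname{tr}(B_{\alpha_1}\cdots B_{\alpha_n})$, which is real. With $P$ running over permutations of the $n$ positions, Wick's theorem gives

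$$
T_n=v_0^{2n}\sum_A\sum_Pt(A)\,t(PA)=\frac{v_0^{2n}}{n!}\sum_A\Big(\sum_Pt(PA)\Big)^2. \tag{11}
$$

The last equality also holds on any set of lists that is closed under permutations. Restricting to such a set therefore gives a lower bound on $T_n$.

The case $k=1$ suggests what to look for, although we will not use it in the proofs. At filling $f$ and fugacity $x=f/(1-f)$, the grand canonical partition function is a product of factors $1+xe^{-\beta E}$, where the single-particle energies $E$ fill a disk of radius $[f(1-f)]^{-1/2}$. Zeros first appear when $|\beta E|$ reaches $|\ln x+i\pi|$. This is the mechanism found in [10] for the quadratic SYK model. It corresponds to $y=\ell/\lambda$, with

$$
\lambda=\frac{(1+x)^2}{x(\pi^2+\ln^2x)}.
$$

For $x=0.001,\ 0.01,\ 0.1,\ 0.5,\ 1$, we get $17.40,\ 3.282,\ 0.7975,\ 0.4348,\ 0.4053$, in agreement with the five fitted values in [1]. So the pole marks the onset of zeros in a typical sample.

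## 3. Analysis for $k\ge2$

We need four estimates:

$$
\overline{\|W\|}\le C\sqrt m, \tag{12}
$$

$$
\Big\|v_0\sum_\alpha x_\alpha B_\alpha\Big\|\le C\ell^{-k/2}|x|\quad\text{for every complex vector }x, \tag{13}
$$

$$
T_n\le n!\,(Cn/m)^{kn}\quad\text{for all }n\ge1, \tag{14}
$$

$$
T_n\ge(cm)^n\quad\text{for }n=\lceil\ell/k\rceil. \tag{15}
$$

Here $|x|$ is the Euclidean length. We will use $(m\ell)^{-k}\le v_0^2\le C(m\ell)^{-k}$ throughout.

For eq. (12), we use a theorem of Haagerup and Thorbjørnsen, in the form of Corollary 4.5 of [11]. Let $G_\mu$ be independent $\ell\times\ell$ matrices of independent standard complex Gaussians. Let $b_\mu$ be $D\times D$ matrices with $\sum b_\mu^\dagger b_\mu\le\sigma^2$ and $\sum b_\mu b_\mu^\dagger\le\sigma^2$. Then $S=\sum G_\mu\otimes b_\mu$ obeys

$$
\overline{\|S\|}\le C\sigma\big(\sqrt\ell+\sqrt{\ln D}\big).
$$

Take $b_\mu=a^\dagger_{j_2}\cdots a^\dagger_{j_k}a_{i_k}\cdots a_{i_2}$, with unrestricted indices, acting on $m-1$ particles. We can use $\sigma^2=(m\ell)^{k-1}$, and $D\le2^\ell$. The operator $(v_0/k!)\sum_{j,i}a_j^\dagger S_{ji}a_i$ has the distribution of $W$. The map sending a state $\Omega$ to $(a_1\Omega,\dots,a_\ell\Omega)$ has norm $\sqrt m$, so this operator has norm at most $v_0m\|S\|$. Eq. (12) follows.

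For eq. (13), we use Theorem 1 of Visconti [12], which extends a result of Christiansen for $k=2$. It states that $\sum_\alpha|\langle\Omega|B_\alpha|\Omega\rangle|^2\le Cm^k$ for every normalized $m$-fermion state. By Cauchy–Schwarz, every expectation value of the operator in eq. (13) has modulus at most $Cv_0m^{k/2}|x|$. Its norm is at most twice this.

For eq. (14), note that $|t(A)|\le1$, and that $t(A)=0$ unless the $kn$ creation indices are a rearrangement of the $kn$ annihilation indices. There are at most $\ell^{kn}(kn)!$ such lists. Inserting this count in eq. (11) gives the bound.

The obstacle to eq. (15) is cancellation among the orderings $P$. We avoid it by making the operators act on every level.

Call a list *complete* if, after some occupation-number factors $a_i^\dagger a_i$ are removed from its operators, each of the $2\ell$ operators $a_i^\dagger$, $a_i$ occurs exactly once. The set of complete lists is closed under permutations.

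Ignore the removed factors for the moment. In the product ordered by $P$, bring $a_i^\dagger$ and $a_i$ together for each $i$, without passing one through the other. Let $J$ be the set of levels for which $a_i^\dagger$ stands to the left. The product becomes

$$
\pm\prod_{i\in J}(a_i^\dagger a_i)\prod_{i\notin J}(-a_ia_i^\dagger)=\pm(-1)^{\ell-|J|}\,|J\rangle\langle J|. \tag{16}
$$

The sign $\pm$ is the one we would get if all the operators anticommuted. It does not depend on $P$, because each $B_\alpha$ is even. The trace vanishes unless $|J|=m$, and this fixes the remaining sign. The occupation numbers act on each intermediate basis state as zero or one, so restoring them can only replace the trace by zero.

Thus, for a complete list $A$, all nonzero values of $t(PA)$ are equal, and have modulus $1/N$. Eq. (11) yields

$$
T_n\ge v_0^{2n}N^{-2}\mathcal N, \tag{17}
$$

where $\mathcal N$ counts the pairs $(A,P)$ with $A$ complete and $t(A)\,t(PA)\ne0$.

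We now construct many such pairs. Write $\ell=kn'+k'$ with $0\le k'<k$, and let $h=\lfloor m/k\rfloor$. Split $n'$ into positive parts $n_j\le h$, all but the last equal to $h$. Choose any ordering $i_1,\dots,i_\ell$ of the levels, with subscripts taken modulo $\ell$, and start with $i_1,\dots,i_m$ occupied.

The operators act in rounds. Suppose that $i_{s+1},\dots,i_{s+m}$ are occupied at the start of round $j$. Its $n_j$ operators empty $i_{s+1},\dots,i_{s+kn_j}$ in that order, $k$ at a time. They fill $i_{s+m+1},\dots,i_{s+m+kn_j}$ in an arbitrarily chosen order, also $k$ at a time. Since $kn_j\le m\le\ell-m$, the first group starts out occupied and the second empty. The operators of a round can therefore be permuted freely without annihilating the state.

If $k'>0$, one more operator empties the next $k'$ levels and fills the next $k'$. We bring its rank up to $k$ by including the occupation numbers of $k-k'$ other occupied levels.

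At the end, every level has been emptied once and filled once, and we are back in the initial state. Each list arises from at most $(k!)^{2n}$ choices, so

$$
\mathcal N\ge\frac{\ell!}{(k!)^{2n}}\prod_j(kn_j)!\,n_j!\,. \tag{18}
$$

We have $(kn_j)!\ge(n_j!)^k$ and $n_j!\ge h^{n_j}e^{-h}$. There are at most $2n'/h$ rounds, so the product is at least $(h/e^2)^{(k+1)n'}$. Using $h\ge m/2k$ and $N\le2^\ell$, we find

$$
T_n\ge c^\ell(m\ell)^{-kn}\,\ell^\ell\,m^{(k+1)n'}\ge c^\ell\,\ell^{-2k-1}m^n.
$$

This proves eq. (15).

## 4. Analysis of a typical sample

A lower bound on $T_n$ shows directly only that $\operatorname{tr}W^n$ is large with probability $e^{-C\ell}$. By Gaussian concentration, a typical set of couplings lies within a distance of order $\sqrt\ell$ of one of these rare sets. But eq. (13) says that $\|W\|$ hardly changes over distances larger by a power of $\ell$. Analyticity then limits how much smaller the typical trace can be.

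To state this precisely, let $X$ be a standard Gaussian vector in $\mathbb R^d$. Let $u=\theta\ln|g|$, where $g$ is entire on $\mathbb C^d$ and $\theta>0$. Suppose that a number $a\ge0$ and a complex seminorm $p$ satisfy

$$
u(z)\le a+p(z),\qquad M\equiv a+\overline{p(X)}\le C,\qquad p(x)\le C\ell^{-(1+\kappa)/2}|x| \tag{19}
$$

for all complex $z$ and real $x$. Here $\kappa>0$ is fixed, while $d,g,\theta,a,p$ may depend on $\ell$.

**Lemma.** *Let $b=b(\ell)$ be bounded, and fix $\varepsilon>0$.*

*(i) If $\Pr(u(X)\ge b)\ge c$, then $u(X)\ge b-\varepsilon$ with high probability.*

*(ii) If $\Pr(u(X)\ge b)\ge e^{-C\ell}$, then $\Pr(u(X)\ge b-\varepsilon)\ge e^{-o(\ell)}$.*

*(iii) If $\Pr(u(X)\ge b)\ge e^{-C\ell}$, then $u(X)\ge b-(M-b)/\kappa-\varepsilon$ with high probability.*

The proof is in the Appendix. We take $X$ to consist of the real and imaginary parts of the $\sqrt2\,g_\alpha$, and extend $W$ to a complex-linear function $W(z)$.

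**The spectral radius.** Let $n=\lceil\ell/k\rceil$. Gaussian hypercontractivity for polynomials of degree $n$ gives $\overline{|\operatorname{tr}W^n|^4}\le9^nT_n^2$. The Paley–Zygmund inequality then gives

$$
\Pr\big(|\operatorname{tr}W^n|^2\ge T_n/2\big)\ge9^{-n}/4.
$$

Set $u=n^{-1}\ln|m^{-n/2}\operatorname{tr}W(z)^n|$ and $p=\|W(z)\|/\sqrt m$. By eqs. (12) and (13), eq. (19) holds with $a=0$ and $\kappa=1$. By eq. (15), part (iii) applies with a constant $b$. Thus, with high probability,

$$
|\operatorname{tr}W^n|\ge(c\sqrt m)^n. \tag{20}
$$

Since $|\operatorname{tr}W^n|\le\rho(W)^n$, this is the lower bound of Theorem 1. The upper bound follows from eqs. (12) and (13) by Gaussian concentration.

The same argument applies to the original hermitian model. The polynomial ${:}\operatorname{tr}H^n{:}$ also has degree $n$ and mean square $T_n$. By Minkowski's inequality and Gaussian concentration,

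$$
\big|{:}\operatorname{tr}H(z)^n{:}\big|^{1/n}\le\|H(z)\|+\Big(\overline{\|H'\|^n}\Big)^{1/n}\le\|H(z)\|+C\sqrt m.
$$

Eq. (19) now holds with $a=C$, so eq. (20) is also true of ${:}\operatorname{tr}H^n{:}$. If $m\ge f\ell$, Cauchy's estimate applied to eq. (9) gives, for a sufficiently large constant $C$ and with high probability,

$$
\max_{s\in\mathbb C,\ |s|=C\sqrt\ell}|Q(s)|\ge e^\ell. \tag{21}
$$

**The moments of $Z$.** Now let $u(\beta)=\ell^{-1}\ln|Z(\beta)|$, with $\beta$ in a fixed bounded set. As a function of the couplings, $u$ obeys eq. (19) with $a=0$, $p=|\beta|\,\|W(z)\|/\sqrt\ell$, and $\kappa=k$.

The distribution of $u(\beta)$ depends only on $|\beta|$, so $\Phi(r)$ is the ensemble average of the mean of $u$ over the circle $|\beta|=r$. By Jensen's formula, $\Phi$ is nonnegative, nondecreasing, and convex in $\ln r$. Also $\Phi(r)\le Cr$ by eq. (12). Convexity gives $r\Phi'(r)\le\Phi(er)\le Cr$, so $\Phi$ is Lipschitz, uniformly in $\ell$.

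Gaussian concentration of $p(X)$ gives $0\le\Phi\le\Psi_q\le M+Cq\ell^{-k}$. Hence, by Paley–Zygmund,

$$
\Pr\Big(u\ge\Psi_q-\frac{\ln2}{q\ell}\Big)\ge\frac14e^{-2q\ell(\Psi_{2q}-\Psi_q)}\ge e^{-C\ell}.
$$

Part (ii) implies $\Psi_{q'}\ge\Psi_q-o(1)$ for any fixed $q,q'>0$, and we may exchange $q$ and $q'$. Part (iii), with $q=2$, gives

$$
u\ge\Psi_2-(M-\Psi_2)/k-\varepsilon \tag{22}
$$

with high probability.

We next replace $u$ by its mean. Apply eq. (31) of the Appendix to $\zeta\mapsto u(2\beta\zeta)$. This function vanishes at the origin and is at most $2p(X)$ on the unit disk, so $\overline{u^2}\le C$.

Fix $0<\delta<1/2$, and let $b$ be the largest number with $\Pr(u\ge b)\ge\delta$. It is bounded, and part (i) gives $\Pr(b-\delta\le u\le b)\ge1-\delta-o(1)$. For an independent copy $u'$, Cauchy–Schwarz then gives $\overline{|u-u'|}\le\delta+C\sqrt\delta+o(1)$. Since $\delta$ is arbitrary,

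$$
\overline{\big|u(\beta)-\Phi(|\beta|)\big|}\to0. \tag{23}
$$

The argument allows $\beta$ to depend on $\ell$, so the convergence is uniform on bounded sets. Eqs. (22) and (23) complete the proof of Theorem 3.

**The transition.** From here on we assume $m\ge f\ell$.

Since $u$ is subharmonic in $\beta$, it is at most its average over a disk of radius $\delta$. Thus

$$
\max_{|\beta|\le r}u\le\Phi(r+\delta)+\frac1{\pi\delta^2}\int_{|\beta|\le r+\delta}\big|u(\beta)-\Phi(|\beta|)\big|\,d^2\beta.
$$

By eq. (23), for any bounded nonrandom $r=r(\ell)$ and any fixed $\delta'>0$, we have with high probability

$$
\max_{|\beta|\le r}|Z(\beta)|\le e^{\ell(\Phi(r)+\delta')}. \tag{24}
$$

On the other hand, Cauchy's estimate and eq. (20) show that this maximum is at least $(cr\sqrt{\ell m})^n/n!\ge(r/r_*)^n$, for a constant $r_*$. Therefore, uniformly for bounded $r\ge r_*$,

$$
\Phi(r)\ge k^{-1}\ln(r/r_*)-o(1). \tag{25}
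$$

So $\Phi$ eventually becomes positive. To show that it does so abruptly, we write $Z=1+Z_<+Z_>$, where $Z_<$ contains the powers $\beta^j$ with $1\le j<\nu\ell$. Eqs. (10) and (14) give

$$
\overline{\max_{|\beta|\le4r_*}|Z_<|}\le\sum_{1\le j<\nu\ell}\frac{(4r_*\sqrt\ell)^j}{j!}\sqrt{T_j}\le\sum_{1\le j<\nu\ell}\Big[C_1(j/\ell)^{(k-1)/2}\Big]^j. \tag{26}
$$

Choose $0<\nu\le1/k$ with $C_1\sqrt\nu\le1/2$. Because $k\ge2$, the $j$th term is at most $2^{-j}$, and it tends to zero for fixed $j$. The sum therefore tends to zero. This step is what distinguishes interacting particles from the case $k=1$.

Now define

$$
\beta_\ell=\max_{0\le r\le4r_*}r\,e^{-\Phi(r)/\nu}, \tag{27}
$$

and let $r_\ell$ attain the maximum. Since $0\le\Phi(r)\le Cr$, we have $c\le\beta_\ell\le r_\ell$. By eq. (25), $\beta_\ell\le r_*+o(1)$.

The function $Z_>$ vanishes at the origin to order at least $\nu\ell$. The Schwarz lemma on the disk of radius $r_\ell$, together with eqs. (24) and (26), gives with high probability

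$$
\max_{|\beta|\le(1-\varepsilon)\beta_\ell}|Z_>|\le(1-\varepsilon)^{\nu\ell}e^{-\ell\Phi(r_\ell)}\Big(e^{\ell(\Phi(r_\ell)+\delta')}+2\Big).
$$

For small $\delta'$ this tends to zero, so $Z\to1$ on that disk. Eq. (23) and the Lipschitz bound then give $\Phi(\beta_\ell)\to0$. This proves (a).

Eq. (27) says that $\Phi(r)\ge\nu\ln(r/\beta_\ell)$ for $r\le4r_*$. In the variable $\ln r$, the chord of $\Phi$ from $\beta_\ell$ to $4r_*$ thus has slope at least $\nu-o(1)$. Convexity extends the inequality to larger bounded $r$, with an error $o(1)$. Together with eq. (23), this proves (b).

Finally, let $r=(1+\varepsilon)\beta_\ell$, and let $\zeta_j$ be the zeros of $Z$. Jensen's formula, eq. (23), and (b) give, for any fixed $0<\delta<\varepsilon$ and with high probability,

$$
\sum_{|\zeta_j|\le r}\ln\frac r{|\zeta_j|}\ge\ell\big[\nu\ln(1+\varepsilon)-\delta\big].
$$

By (a), with high probability there are no zeros in $|\beta|\le(1-\delta)\beta_\ell$, so each term is at most $\ln[(1+\varepsilon)/(1-\delta)]$. Taking $\delta$ small proves (c), and completes the proof of Theorem 2.

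## 5. Analysis for Majorana fermions

Let $\psi_1,\dots,\psi_{2\ell}$ be hermitian operators with $\{\psi_i,\psi_j\}=2\delta_{ij}$, acting on a space of dimension $2^\ell$. Let the $B_\alpha$ be the ordered products of $2k$ distinct $\psi$'s, and set $v_0^{-2}=\binom{2\ell}{2k}$. Then $W=v_0\sum g_\alpha B_\alpha$ is, up to normalization, the model of [3,4] with real and imaginary parts of equal variance. We define $T_n$ by eq. (10), so that eq. (11) still holds.

**Theorem 4.** *For fixed $k\ge2$, Theorems 1–3 hold for this model, with $m$ replaced by $\ell$ and no condition on the filling. In addition, $c\beta-o(1)\le\Phi(\beta)\le C\beta$ for every fixed $\beta\ge C$, with constants depending only on $k$.*

It suffices for the first assertion to check the four estimates of section 3. Eq. (12) follows from the $C\sqrt\ell$ bound on the mean norm of the hermitian SYK hamiltonian [13]. Eq. (13) follows as before from Theorem II.1 of [6], which gives $v_0^2\sum_\alpha|\langle\Omega|B_\alpha|\Omega\rangle|^2\le C\ell^{-k}$ for every normalized state. For eq. (14), a nonzero trace requires the $2kn$ indices to be equal in pairs, which leaves at most $(2kn-1)!!\,(2\ell)^{kn}$ lists.

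For the lower bound we need a different way to remove the signs. Let $h=\lfloor\ell/k\rfloor$, and select $2k$ disjoint intervals of $h$ indices each. Keep only the $B_\alpha$ that take one index from each interval, as in the flavored models of [14].

Sorting a product of $n$ such operators by interval produces a sign that depends only on $n$ and $k$. The trace then factorizes over the intervals. For a word $I=(i_1,\dots,i_n)$ in a single interval, put $\tau(I)=\operatorname{tr}(\psi_{i_1}\cdots\psi_{i_n})$. Eq. (11) gives

$$
T_n\ge v_0^{2n}\sum_PK(P)^{2k},\qquad K(P)=\sum_I\tau(I)\,\tau(PI). \tag{28}
$$

Every term in the sum over $P$ is now nonnegative.

Take $n=Dh$ with $D$ even, and divide the positions into $D$ consecutive blocks of length $h$. We keep only the $(h!)^D$ permutations that preserve each block. Let $\mathcal A$ be the orthogonal projection that antisymmetrizes a function of $I$ within each block. The mean of $(-1)^PK(P)$ over the retained permutations is $\langle\tau,\mathcal A\tau\rangle=\|\mathcal A\tau\|^2$.

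There are $(h!)^D$ words in which every block contains each index once. For these words, $\mathcal A\tau(I)=\tau(I)=\pm1$. Hence the mean is at least $(h!)^D$, and Jensen's inequality gives

$$
T_n\ge v_0^{2n}(h!)^{(2k+1)D}\ge(c\ell)^n, \tag{29}
$$

with $c$ independent of $D$. Using $D=2$ in section 4 proves the first assertion.

For the second, we apply part (iii) of the lemma with any fixed even $D$. Its conclusion does not involve the constant in $e^{-C\ell}$. Thus $|\operatorname{tr}W^n|\ge(c_1\sqrt\ell)^n$ with high probability, with $c_1$ independent of $D$. Cauchy's estimate and eq. (24) yield

$$
\Phi(\beta)\ge\frac Dk\ln\frac{c_1k\beta}{D}-o(1).
$$

For large $\beta$, take $D$ to be the largest even integer not exceeding $c_1k\beta/e$. This gives $\Phi(\beta)\ge c_1\beta/(2e)-o(1)$. The upper bound follows from eq. (12).

## 6. Conclusions

The scale $y\sim\ell$ found in [1] survives the introduction of interactions, the use of exact coefficients, and the removal of rare samples. For every fixed $k\ge2$, at any fixed filling $0<f\le1/2$, a typical $Z$ is close to one inside a circle, has a number of zeros proportional to $\ell$ near that circle, and is exponentially large at any given point outside it. Theorem 2(a) also shows that no singularity of a typical sample occurs on a smaller scale.

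In the original hermitian model, eq. (21) shows that the binary correlation series of a typical sample likewise becomes exponentially large, at some complex time of order $\sqrt\ell$. This is so even though each fixed term beyond the constant tends to zero on that scale.

Several questions remain. We have not shown that $\beta_\ell$ or $\rho(W)/\sqrt m$ converges, and our constants are far from optimal. The exact equality of quenched and annealed free energies, expected in [4], would require removing the $1/k$ term from eq. (7). We have treated only couplings whose real and imaginary parts have equal variance. Finally, none of these results determines the local spectral statistics of $H$.

## 7. Appendix

We prove the lemma of section 4. The restriction of an analytic function to complex lines is familiar from dimension-free estimates of sublevel sets [15,16]. The use of a small Gaussian perturbation to stabilize a non-normal spectrum goes back to Śniady [17]. Here we combine these ideas with the separation of scales in eq. (19).

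We begin with one variable. Let $w=\theta\ln|g|$, with $g$ analytic near the closed unit disk. Suppose $w\le U$ there, and $g(0)\ne0$. We claim that, for $0<\eta\le1/4$,

$$
\frac1\eta\int_0^\eta\big[w(0)-w(\phi)\big]_+\,d\phi\le\frac{C\,[U-w(0)]}{\ln(1/\eta)}, \tag{30}
$$

and that

$$
\Big(\int_0^{2\pi}\big[U-w(e^{i\phi}/2)\big]^2\,d\phi\Big)^{1/2}\le C\,[U-w(0)]. \tag{31}
$$

Here $[x]_+=\max(x,0)$, and the constants are absolute.

The Poisson–Jensen formula expresses $U-w$ as a nonnegative harmonic function plus $\theta$ times a sum of terms

$$
\mathcal G_j(\zeta)=\ln\left|\frac{1-\zeta_j^*\zeta}{\zeta-\zeta_j}\right|\ge0,
$$

one for each zero in the disk. It suffices to bound the contribution of each term by the appropriate multiple of its value at the origin.

For eq. (30), consider first the harmonic part and the terms with $|\zeta_j|>\sqrt\eta$. By Harnack's inequality, each increases on $[0,\eta]$ by at most $4\sqrt\eta$ times its value at the origin. For the remaining terms, $\mathcal G_j(0)\ge\frac12\ln(1/\eta)$, and

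$$
\mathcal G_j(\phi)-\mathcal G_j(0)\le\ln2+\left[\ln\frac{|\zeta_j|}{\big|\phi-|\zeta_j|\big|}\right]_+.
$$

The last expression has mean at most $4+\ln2$ on any interval starting at zero. This proves eq. (30).

For eq. (31), Harnack's inequality handles the harmonic part and the terms with $|\zeta_j|>3/4$. The others have uniformly bounded $L^2$ norm on the circle, and $\mathcal G_j(0)\ge\ln(4/3)$.

We now return to the lemma. Put $L=\ln\ell$ and $r_3=\ell^{(1+\kappa)/2}/L$. Choose two smaller radii as follows, and let $\omega=\ln(r_3/r_1)/\ln(r_3/2r_2)$.

| Case | $r_1$ | $r_2$ | limit of $\omega$ |
|---|---|---|---|
| (i) | $1/L$ | $L$ | $1$ |
| (ii) | $\sqrt\ell/L$ | $L\sqrt\ell$ | $1$ |
| (iii) | $1/L$ | $L\sqrt\ell$ | $1+1/\kappa$ |

Let $\mathcal E$ be the closed set of real points at which $u\ge b$. Call a real point $x$ *good* if it is within distance $r_2$ of $\mathcal E$ and $p(x)\le\overline{p(X)}+1/L$. Gaussian concentration gives

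$$
\Pr(X\in\mathcal E)\,\Pr\big(\operatorname{dist}(X,\mathcal E)>r_2\big)\le e^{-r_2^2/4},
$$

and also $\operatorname{Var}p(X)\le C/\ell$. In all three cases, therefore, $X$ is good with high probability.

Our first task is to find a point within distance $r_1$ of a good $x$ at which $u$ is not too small. Choose a real unit vector $\hat e$ and $0\le s\le r_2$ with $x+s\hat e\in\mathcal E$. By eq. (19), the subharmonic function $w(\zeta)=u(x+\zeta\hat e)$ is at most $M'=M+C/L$ on $|\zeta|\le r_3$. Let $b_1$ be its maximum on the real segment $[-r_1,r_1]$.

The Green function of the exterior of this segment is

$$
\Gamma(\zeta)=\ln\Big|\zeta/r_1+\sqrt{(\zeta/r_1)^2-1}\Big|,
$$

with the branch chosen so that $\Gamma\ge0$. It vanishes on the segment, is harmonic elsewhere, and is at least $\ln(r_3/r_1)$ on $|\zeta|=r_3$. The maximum principle gives

$$
b\le w(s)\le b_1+(M'-b_1)\frac{\Gamma(s)}{\ln(r_3/r_1)}.
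$$

Since $\Gamma(s)\le\ln(2r_2/r_1)$, we obtain

$$
b_1\ge b'\equiv M'-\omega(M'-b). \tag{32}
$$

So there is a real $x'$ with $|x'-x|\le r_1$, $u(x')\ge b'$, and $p(x')\le M'$. The number $b'$ is nonrandom. It equals $b+o(1)$ in cases (i) and (ii), and $b-(M-b)/\kappa+o(1)$ in case (iii).

Our second task is to spread this bound from one point to a set of large probability. Fix $0<\eta\le1/4$. Let $Y$ be a standard Gaussian vector and let $\phi$ be uniform on $[0,\eta]$, independent of each other and of $X$. Consider

$$
w(\zeta)=u(x'\cos\zeta+Y\sin\zeta).
$$

On the unit disk this is at most $U=a+2p(x')+2p(Y)$, and the mean of $U-w(0)$ is bounded. Eq. (30) and Markov's inequality give

$$
\Pr_{Y,\phi}\big(u(x'\cos\phi+Y\sin\phi)<b'-\varepsilon/2\big)\le\delta\equiv\frac{C}{\varepsilon\ln(1/\eta)}. \tag{33}
$$

Replacing $x'$ by $x$ amounts to shifting $Y$ by $\xi=(x-x')\cot\phi$. Except on the event $\phi<\eta^2$, which has probability $\eta$, we have $|\xi|\le r_1/\eta^2$. For any measurable set $\mathcal B$,

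$$
\Pr(Y+\xi\in\mathcal B)\ge\Pr(Y\in\mathcal B)-|\xi|,\qquad
\Pr(Y+\xi\in\mathcal B)\ge e^{-|\xi|^2}\Pr(Y\in\mathcal B)^2.
$$

The first inequality is the total-variation bound for a Gaussian shift. The second follows from Cauchy–Schwarz applied to the ratio of the two densities.

Take $\eta$ small enough that $\delta+\eta<1$. For every good $x$, the probability that $u(x\cos\phi+Y\sin\phi)\ge b'-\varepsilon/2$ is then at least

$$
\max\Big\{1-\delta-\eta-r_1/\eta^2,\ \ (1-\delta-\eta)^2e^{-r_1^2/\eta^4}\Big\}. \tag{34}
$$

This statement no longer refers to $x'$, so we can average it over $x=X$. The vector $X\cos\phi+Y\sin\phi$ has the same distribution as $X$. Hence $\Pr(u(X)\ge b'-\varepsilon/2)$ is at least $1-o(1)$ times the expression in eq. (34).

In cases (i) and (iii), $r_1\to0$. We use the first entry, and let $\ell\to\infty$ and then $\eta\to0$. In case (ii), $r_1^2=o(\ell)$, and we use the second entry with $\eta$ fixed. This proves the lemma.

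## References

[1] M. Srednicki, Phys. Rev. E **66**, 046138 (2002), cond-mat/0207201.

[2] L. Benet, T. Rupp, and H. A. Weidenmüller, Ann. Phys. **292**, 67 (2001), cond-mat/0010426.

[3] A. M. García-García and V. Godet, *Euclidean wormhole in the SYK model*, arXiv:2010.11633.

[4] A. M. García-García, Y. Jia, D. Rosa, and J. J. M. Verbaarschot, *Replica symmetry breaking in random non-Hermitian systems*, arXiv:2203.13080.

[5] M. B. Hastings and R. O'Donnell, *Optimizing strongly interacting fermionic Hamiltonians*, Proc. 54th ACM STOC, 776 (2022).

[6] E. R. Anschuetz, C.-F. Chen, B. T. Kiani, and R. King, *Strongly interacting fermions are non-trivial yet non-glassy*, arXiv:2408.15699. For the bound used in section 5, see also W. Linz, arXiv:2402.05818.

[7] Y. He, *Free energy and spectral edge of the SYK model*, arXiv:2607.18998.

[8] A. Basu, P. K. Kothari, and S. Midha, *Sharp bounds on ground state energy of the SYK model*, arXiv:2607.27185.

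[9] A. Zlokapa, *A rigorous quasipolynomial-time classical algorithm for SYK thermal expectations*, arXiv:2604.21089.

[10] Y. Jia, D. Rosa, and J. J. M. Verbaarschot, *Replica symmetry breaking for the integrable two-site Sachdev-Ye-Kitaev model*, arXiv:2201.05952.

[11] G. Pisier, *Random matrices and subexponential operator spaces*, arXiv:1212.2053; U. Haagerup and S. Thorbjørnsen, Doc. Math. **4**, 341 (1999).

[12] F. L. A. Visconti, *Hilbert–Schmidt norm estimates for fermionic reduced density matrices*, arXiv:2504.03488.

[13] R. Feng, G. Tian, and D. Wei, *Spectrum of SYK model*, Peking Math. J. **2**, 41 (2019).

[14] D. J. Gross and V. Rosenhaus, *A generalization of Sachdev-Ye-Kitaev*, JHEP **02** (2017) 093.

[15] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).

[16] F. Nazarov, M. Sodin, and A. Volberg, Israel J. Math. **133**, 269 (2003).

[17] P. Śniady, J. Funct. Anal. **193**, 291 (2002).
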